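# Optimal Convergence Rates for the Knowledge Gradient in Noiseless Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient (KG) is the one-step Bayes-optimal rule for maximising an expensive function. It dates from the 1970s, but for exact evaluations on a continuous domain its theory has been limited to consistency. In this work, we prove convergence rates for objectives of bounded RKHS norm on $[0,1]^d$. For the Matérn kernel with smoothness $\nu$ and objectives whose maximum lies in the interior, unmodified KG attains the minimax simple regret $O(T^{-\nu/d})$, with no logarithmic factor. This holds in every dimension if $\nu\le2$, and whenever $d>2\nu\min\{\nu-2,1\}$ if $\nu>2$. In the remaining cases we prove a slower polynomial rate. Smoothness alone does not explain these rates: over all kernels with a given number of bounded derivatives, the worst-case regret of KG is $\Theta(1/\ln T)$. Finally, we show that a one-line safeguard makes KG minimax optimal for every $\nu$ and $d$, wherever the maximum lies.

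## 1 INTRODUCTION

The knowledge gradient of a point $x$ is the expected increase in the maximum of a Gaussian process (GP) posterior mean that results from evaluating the objective at $x$. The KG algorithm repeatedly evaluates the point with the largest knowledge gradient, and finally recommends a maximiser of the posterior mean. Each query is thus the one that a Bayesian would choose if it were the last.

KG is one of the standard acquisition rules in Bayesian optimisation (Frazier, 2018). It has no exploration parameter, and it values a query by its effect on the whole posterior mean. The second property makes it hard to analyse. Regret bounds for optimistic algorithms compare the regret with the posterior standard deviation at the query. KG may instead query a poor point with a tiny posterior variance, because of what that point reveals about other points. It can also be blind to a useful comparison. If two good candidates share a large uncertain offset, then evaluating either of them says little about which is better. We call this *masking*.

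In this work, we establish what are, to our knowledge, the first convergence rates for KG with exact evaluations on a continuous domain. We show that each KG query is a nearly optimal way to learn the difference between two function values. In rounds without masking, the variance of this difference falls by a constant factor, and a log-determinant potential bounds the number of such rounds. For general smooth kernels, masked rounds can dominate, and the rate is only logarithmic. For Matérn kernels with $\nu<2$, we show that masking eventually becomes impossible. For $\nu\ge2$, we show that it confines the relevant comparisons to a small ball, and that moving this ball uses up part of the RKHS norm of the objective.

The resulting rate is minimax optimal for the Matérn-1/2 and Matérn-3/2 kernels in all dimensions, for Matérn-5/2 when $d\ge3$, and for every Matérn kernel when $d>2\nu$. We do not determine the exact rate of unmodified KG in the remaining smooth, low-dimensional cases.

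## 2 PROBLEM STATEMENT

Let $\mathcal X=[0,1]^d$, and let $k$ be a continuous positive semi-definite kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. The objective $f\in\mathcal H$ satisfies $\|f\|\le B$, and $x^\star$ maximises it over $\mathcal X$. The learner queries $x_1,x_2,\dots\in\mathcal X$ and observes each $f(x_n)$ exactly.

Let $\mathcal H_n$ be the subspace of functions that vanish at $x_1,\dots,x_n$, and let $P_n$ be the orthogonal projection onto it. The GP posterior mean and standard deviation are
$$\mu_n=f-P_nf,\qquad \sigma_n(x)=\|P_nk(x,\cdot)\|.$$
Define $v_{n,x}=P_nk(x,\cdot)/\sigma_n(x)$, with $v_{n,x}=0$ if $\sigma_n(x)=0$. Under the GP model, a query at $x$ changes the mean to $\mu_n+Zv_{n,x}$, where $Z\sim\mathcal N(0,1)$. The knowledge gradient and its supremum are
$$\mathrm{KG}_n(x)=\mathbb E\Big[\max_{z\in\mathcal X}\{\mu_n(z)+Zv_{n,x}(z)\}\Big]-\max_{z\in\mathcal X}\mu_n(z),\qquad \kappa_n=\sup_{x\in\mathcal X}\mathrm{KG}_n(x).$$

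The KG algorithm starts from an arbitrary $x_1$. Since the supremum need not be attained, we let it choose any $x_{n+1}$ such that
$$\mathrm{KG}_n(x_{n+1})\ge\kappa_n/2.\tag{1}$$
After $n$ queries, it recommends any maximiser $\hat x_n$ of $\mu_n$ over $\mathcal X$. It knows neither $B$ nor the horizon. Our aim is to bound the *simple regret*
$$r_T=f(x^\star)-f(\hat x_T).$$

We regard the Matérn kernel with smoothness $\nu>0$ and any fixed length scale as a kernel on $\mathbb R^d$. Its RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm, and every function in the RKHS on $\mathcal X$ extends to $\mathbb R^d$ with the same norm (Wendland, 2005, Ch. 10).

**Notation.** We write $v_n=v_{n,x_{n+1}}$ and $\hat\sigma_n=\sigma_n(\hat x_n)$. For $b\in\mathcal H$, $bb^\top$ is the operator $b\langle b,\cdot\rangle$. Thus $P_{n+1}=P_n-v_nv_n^\top$, and the non-zero $v_n$ are orthonormal. The symbol $\lesssim$ hides constants that may depend on the kernel, $d$, $B$ and other fixed parameters, but never on $f$, $n$, $T$ or the queries.

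## 3 RELATED WORK

The noiseless rule above was proposed by Mockus et al. (1978). Frazier et al. (2008, 2009) developed it for noisy observations under the name knowledge gradient, and Scott et al. (2011) gave an approximation for continuous domains. For finitely many alternatives with noise, there are asymptotic and finite-time analyses (Ryzhov, 2016; Wang and Powell, 2018; Li and Gao, 2022). Frazier and Powell (2010) discuss how one-step rules undervalue information that only pays off after several measurements.

The closest work on KG is by Bect et al. (2019), who use a supermartingale argument to prove consistency on continuous domains. Their result holds for almost every draw from the GP prior, and it gives no rate. Our bounds are finite-time and uniform over classes of fixed functions.

More is known about other acquisition rules. Bull (2011) showed that the minimax rate for Matérn kernels is $T^{-\nu/d}$, and proved the rate $T^{-\min\{\nu,1\}/d}$ for expected improvement, up to logarithms. Iwazaki (2025) showed that GP-UCB is nearly optimal without noise. Recent work studies the cumulative regret of expected improvement (J. Wang et al., 2026) and rates for Thompson sampling (H. Wang et al., 2026). These results do not cover KG.

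Our counting argument builds on the elliptical potential count, which bounds the number of queries with a large posterior variance. It appears for linear models in Lattimore and Szepesvári (2020, Ex. 19.3) and Gales et al. (2022). Flynn and Reeb (2025) extended it to kernels and applied it to noiseless bandits. Lemma 4.4 is a version in which the functional being learned differs from the one being queried. The functions $v_n$ form the Newton basis of Müller and Schaback (2009), and the last inequality in (2) below is of a type familiar from greedy approximation (DeVore and Temlyakov, 1996).

## 4 WHAT A KG QUERY REVEALS

In this section, we develop the tools behind our rates. The proofs are in Apps. A and B.

### 4.1 Regret Certificates

For $z\in\mathcal X$, define
$$\Delta_n(z)=\mu_n(\hat x_n)-\mu_n(z),\qquad g_{n,z}=P_n\big(k(z,\cdot)-k(\hat x_n,\cdot)\big),$$
$$s_n(z)=\|g_{n,z}\|,\qquad q_n(z)=\sup_{x\in\mathcal X}|v_{n,x}(z)-v_{n,x}(\hat x_n)|.$$
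Here $s_n(z)$ is the posterior standard deviation of $f(z)-f(\hat x_n)$, and $q_n(z)$ measures how much of it a single query can reveal.

**Lemma 4.1.** *For all $z\in\mathcal X$,*
$$q_n(z)\le s_n(z),\qquad|\sigma_n(z)-\hat\sigma_n|\le q_n(z),\qquad s_n(z)^2\le q_n(z)\big(2\hat\sigma_n+q_n(z)\big).\tag{2}$$
*In particular, $s_n(z)\le\hat\sigma_n+q_n(z)$. Moreover, there is an absolute constant $C_0$ such that for all $a>0$,*
$$q_n(z)\le\big(C_0e^{a^2}\kappa_n+\Delta_n(z)\big)/a.\tag{3}$$

The next lemma shows that one good round controls the regret at all later times.

**Lemma 4.2.** *For any sequence of queries and all $m\ge n$,*
$$\Delta_n(x^\star)\le Bs_n(x^\star),\qquad \Delta_n(\hat x_m)\le\|\mu_m-\mu_n\|\,s_n(\hat x_m)\le Bs_n(\hat x_m),\tag{4}$$
$$r_m\le B\big(s_n(x^\star)+s_n(\hat x_m)\big)\lesssim\hat\sigma_n+\kappa_n.\tag{5}$$

### 4.2 Witnesses

The value of a KG query may come from far in the tail of $Z$. Nevertheless, there is always one comparison for which the query is nearly the best possible.

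**Lemma 4.3.** *For every $A\ge1$ there is a constant $K\ge1$, depending only on $A$, with the following property. If (1) holds in round $n$, then there is a point $z_n\in\mathcal X$ such that $u_n:=|v_n(z_n)-v_n(\hat x_n)|$ satisfies*
$$\kappa_n\le Ku_n,\qquad u_n\le q_n(z_n)\le Ku_n,\qquad q_n(z)\le Ku_n+\Delta_n(z)/A\quad\forall z\in\mathcal X.\tag{6}$$

We call $z_n$ the *witness*, and we say that round $n$ is *masked* if $\hat\sigma_n>2Ku_n$. In an unmasked round, $s_n(z_n)\le3Ku_n$. The query then removes a constant fraction of the variance of $f(z_n)-f(\hat x_n)$.

### 4.3 Counting Informative Queries

**Lemma 4.4.** *Let $G$ be a positive semi-definite operator of finite rank, and let $\alpha>0$. Let $I$ be a finite set of rounds, with vectors $b_n$ such that $b_nb_n^\top\preceq G$. For any sequence of queries,*
$$\sum_{n\in I}\frac{\langle v_n,b_n\rangle^2}{\alpha+\|P_nb_n\|^2}\le\ln\det(\mathrm{Id}+G/\alpha).$$

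For Matérn kernels, a multiscale choice of $G$ gives a local count. Only the points being compared must lie in a small ball. The queries may be anywhere.

**Lemma 4.5.** *Let $k$ be Matérn, and fix $t\in(0,1]$ with $t<d/(2\nu)$. Let $u,\gamma\in(0,1]$ and $0<\rho\le\sqrt d$. For each $n\in I$, let $b_n$ have the form $k(y,\cdot)$ or $k(y,\cdot)-k(y',\cdot)$, where all these points lie in one ball of radius $\rho$. If*
$$|\langle v_n,b_n\rangle|\ge\max\{u,\sqrt\gamma\,\|P_nb_n\|\}\quad\forall n\in I,$$
*then $|I|\lesssim\gamma^{-1}\ln(2/u)+\gamma^{t-1}\rho^du^{-d/\nu}$.*

## 5 THEORETICAL ANALYSIS

In this section, we state our convergence rates. We assume throughout that $T\ge2$.

### 5.1 General Kernels

We first determine what can be guaranteed from smoothness alone. The proof is in App. C.

**Theorem 5.1.** *(a) Suppose that $\|k(x,\cdot)-k(y,\cdot)\|\le L|x-y|^h$ on $\mathcal X$ for some $L,h>0$. Then KG satisfies $r_T\le C/\ln T$, where $C$ depends only on $d,B,L,h$.*

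*(b) For every integer $j\ge1$ and all sufficiently large $T$, there is a kernel on $[0,1]$ with the following properties. The functions in its unit ball have $C^j$ norm bounded by a constant that depends only on $j$. For some $x_1$ and some $f$ with $\|f\|=\sqrt5$, every run of KG has $r_T=1/(128j\ln T)$.*

For the kernels in (b), polynomial interpolation on a uniform grid gives regret $O(T^{-j})$. A polynomial rate for KG therefore needs more structure than smoothness.

### 5.2 Matérn Kernels

We say that $f$ has *boundary gap* $\zeta>0$ if $f(x^\star)\ge\max_{\partial\mathcal X}f+\zeta$. Every $f$ with no maximiser on the boundary has a positive gap. We do not assume that the maximiser is unique or non-degenerate. Let
$$\beta_0=\min\{\max\{\nu-2,0\},1\}.$$

**Theorem 5.2.** *Let $k$ be Matérn with smoothness $\nu$, and let $\tau>0$ satisfy $\tau\le\nu/d$ and $2\beta_0\tau<1$. For every $f$ with $\|f\|\le B$ and boundary gap $\zeta$, KG satisfies*
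$$r_T\le CT^{-\tau},$$
*where $C$ depends only on $k,d,B,\zeta,\tau$. In particular, $r_T\le CT^{-\nu/d}$ if $\nu\le2$ or $d>2\nu\min\{\nu-2,1\}$. If $\nu<1$, no boundary gap is needed.*

The lower bound of Bull (2011) persists under the gap assumption. Take a smooth $\psi$ with values in $[0,1]$ that is supported inside $\mathcal X$ and equals 1 on a central cube, and suppose that $\zeta\|\psi\|\le B/2$. This cube contains $T+2$ disjoint bumps of norm $B/2$ and height of order $T^{-\nu/d}$. On the objective $\zeta\psi$, the queries and recommendation of a deterministic algorithm miss one of them. Adding that bump leaves the observations unchanged and forces regret of order $T^{-\nu/d}$.

We sketch the proof of Thm. 5.2 here and give it in full in App. D. Lemmas 4.2 and 4.5 show that there are $O(r_T^{-d/\nu})$ unmasked rounds. For the masked rounds, we use the fact that $\mathcal H_n$ is closed under multiplication by smooth cutoff functions. An uncertain offset near $\hat x_n$ therefore comes with an uncertain slope, which gives a lower bound on $q_n$. By (6), $\mu_n$ must then decrease away from $\hat x_n$. By (4), any substantial move of the recommendation requires a large increment $\mu_m-\mu_n$. These increments are orthogonal, and their squared norms sum to at most $B^2$. The masked rounds therefore fall into a limited number of small balls, and Lemma 4.5 applies to each ball.

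### 5.3 A Safeguard

Masking can also be removed directly. *Safeguarded KG* computes a point $x$ with $\mathrm{KG}_n(x)\ge\kappa_n/2$. It queries $\hat x_n$ if $\hat\sigma_n\ge\mathrm{KG}_n(x)$, and it queries $x$ otherwise.

Let $\Gamma_N(\alpha)$ be the maximum information gain, that is, the maximum of $\frac12\ln\det(\mathrm{Id}+\mathbf K/\alpha)$ over kernel matrices $\mathbf K$ of $N$ points in $\mathcal X$. The following result is proved in App. E.

**Theorem 5.3.** *Let $\|f\|\le B$. For every kernel, safeguarded KG has either $r_T=0$ or $T\le C\,\Gamma_{2T}(r_T^2/2)$, where $C$ depends only on $B$. For every Matérn kernel and every $d$, it has $r_T\lesssim T^{-\nu/d}$.*

## 6 CONCLUSION

In this paper, we proved convergence rates for the knowledge gradient with exact evaluations. Although KG looks only one step ahead, it is minimax optimal for a wide range of Matérn kernels. For general smooth kernels its worst-case rate is logarithmic, and evaluating the current recommendation when it is sufficiently uncertain repairs this.

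Our results have some limitations. When $\nu>2$ and $d\le2\nu\beta_0$, Thm. 5.2 only gives exponents below $1/(2\beta_0)$, and we do not know whether unmodified KG is optimal. For $\nu\ge1$, we do not know whether the boundary gap can be dropped. We assume a fixed kernel, and we have not tried to make the constants small.

## A Certificate and Witness Derivations

We drop the subscript $n$ when the round is fixed, and write $w_x(z)=v_{n,x}(z)-v_{n,x}(\hat x)$. The reproducing property gives
$$\psi(z)-\psi(\hat x)=\langle\psi,g_z\rangle\quad\text{and}\quad|\psi(z)|\le\|\psi\|\sigma_n(z)\qquad\forall\psi\in\mathcal H_n.$$
It also gives $g_z(x)=\sigma_n(x)w_x(z)$. Since $\mathbb EZ=0$,
$$\mathrm{KG}(x)=\mathbb E\big[\max_z\{Zw_x(z)-\Delta(z)\}\big].\tag{7}$$

### A.1 Proof of Lemma 4.1

We have $|w_x(z)|=|\langle v_{n,x},g_z\rangle|\le s(z)$, so $q\le s$. Next,
$$\sigma_n(z)=v_{n,z}(\hat x)+w_z(z)\le\hat\sigma+q(z),\qquad\hat\sigma=v_{n,\hat x}(z)-w_{\hat x}(z)\le\sigma_n(z)+q(z).$$
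Therefore
$$s(z)^2=g_z(z)-g_z(\hat x)\le q(z)(\sigma_n(z)+\hat\sigma)\le q(z)(2\hat\sigma+q(z)).$$

Keeping only $z$ and $\hat x$ in the maximum in (7), we get
$$\kappa\ge\mathbb E[(Zw_x(z)-\Delta(z))_+]\ge\mathbb P(Z\ge a)\,(a|w_x(z)|-\Delta(z)).$$
There is an absolute constant $C_0$ such that $\mathbb P(Z\ge a)\ge e^{-a^2}/C_0$ for all $a\ge0$. Rearranging and taking the supremum over $x$ gives (3). ∎

### A.2 Proof of Lemma 4.2

The functions $f-\mu_n$, $\mu_m-\mu_n$ and $f-\mu_m$ lie in $\mathcal H_n$. Each is an orthogonal projection of $f$, so each has norm at most $B$. We have
$$0\le f(x^\star)-f(\hat x_n)\le-\Delta(x^\star)+Bs(x^\star),$$
$$0\le\mu_m(\hat x_m)-\mu_m(\hat x_n)\le-\Delta(\hat x_m)+\|\mu_m-\mu_n\|s(\hat x_m),$$
which proves (4). In addition,
$$f(\hat x_n)-f(\hat x_m)\le(f-\mu_m)(\hat x_n)-(f-\mu_m)(\hat x_m)\le Bs(\hat x_m).$$
Adding this to the bound on $f(x^\star)-f(\hat x_n)$ gives the first inequality in (5).

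For $z\in\{x^\star,\hat x_m\}$, (4) and (3) with $a=2B$ give $q(z)\le C\kappa+s(z)/2$, where $C$ depends only on $B$. Since $s\le\hat\sigma+q$, we obtain $s(z)\le2\hat\sigma+2C\kappa$. ∎

### A.3 Proof of Lemma 4.3

If $\kappa=0$, then letting $a\to\infty$ in (3) gives $q\equiv0$, and we take $z_n=\hat x$. Otherwise, define
$$F(t)=\max_z\{t|w_{x_{n+1}}(z)|-\Delta(z)\},\qquad t\ge0.$$
This function is continuous and satisfies $0\le F(t)\le2t$. By (1) and (7), $\kappa\le2\,\mathbb E F(|Z|)$, so $F$ is not identically zero.

Let $t_0>0$ maximise $F(t)e^{-t^2/4}$, and let $z_n$ attain the maximum in $F(t_0)$. Then $F(t_0)\le t_0u_n$ and $\Delta(z_n)\le t_0u_n$. Since $\mathbb Ee^{Z^2/4}=\sqrt2$,
$$\kappa\le2\sqrt2\,t_0e^{-t_0^2/4}u_n\le3u_n.$$
Apply (3) with $a=\max\{A,t_0/2\}$. Since $e^{a^2}\le e^{A^2}e^{t_0^2/4}$ and $t_0\le2a$,
$$q(z)\le4\sqrt2\,C_0e^{A^2}u_n+\Delta(z)/a.$$
At $z=z_n$, the last term is at most $2u_n$. Finally, $u_n\le q(z_n)$ by definition. Thus (6) holds with $K=4\sqrt2\,C_0e^{A^2}+3$. ∎

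## B Counting Arguments

### B.1 Useful Lemmas

We collect some standard properties of Sobolev spaces.

**Lemma B.1.** *Let $k$ be Matérn, let $\|g\|\le1$ and $x\in\mathbb R^d$, let $e$ be a unit vector, and let $0<\lambda\le2\sqrt d$. Fix an exponent $0<p\le\nu$.*

*(a) If $p<1$, then $|g(x+\lambda e)-g(x)|\lesssim\lambda^p$. If $p<2$, then $|g(x+\lambda e)-2g(x)+g(x-\lambda e)|\lesssim\lambda^p$.*

*(b) If $1<p<3$ and $0<\omega\le2\lambda$, then*
$$\Big|g(x+\lambda e)-g(x-\lambda e)-\tfrac{2\lambda}{\omega}\big(g(x+\tfrac\omega2e)-g(x-\tfrac\omega2e)\big)\Big|\lesssim\lambda^p.$$

*(c) Let $\chi$ be a fixed smooth function with compact support in the open unit ball, and let $\chi_\lambda=\chi((\cdot-x)/\lambda)$. Then $\|\chi_\lambda\|\lesssim\lambda^{-\nu}$ and*
$$\|\chi_\lambda g\|\lesssim1+\lambda^{-\nu}\sup_{|y-x|\le\lambda}|g(y)|.$$

*(d) There is a subspace $W\subset\mathcal H$ of dimension $O(1)$ such that $\operatorname{dist}(k(y,\cdot),W)\lesssim\lambda^\nu$ whenever $|y-x|\le\lambda$.*

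*Proof.* Each difference in (a) and (b) is the integral of the Fourier transform of $g$ against a multiplier of modulus $O(M(\lambda|\xi|))$. The three cases have $M(y)=\min\{1,y\}$, $\min\{1,y^2\}$ and $\min\{y,y^3\}$, respectively. The last follows by expanding $\sin(\lambda\xi\cdot e)-\frac{2\lambda}\omega\sin(\frac\omega2\xi\cdot e)$. By Cauchy–Schwarz, the squared difference is at most a constant times
$$\int M(\lambda|\xi|)^2(1+|\xi|^2)^{-\nu-d/2}\,d\xi\le\int M(\lambda|\xi|)^2|\xi|^{-2p-d}\,d\xi=C\lambda^{2p}.$$
The last integral is finite in the stated ranges of $p$.

For (c) and (d), let $S=\nu+d/2$, let $U$ be the unit ball, and put $\tilde g(y)=g(x+\lambda y)$. By scaling, the top-order Sobolev–Slobodeckij seminorm satisfies $|\tilde g|_{H^S(U)}\lesssim\lambda^\nu$. Hence
$$\|\chi\tilde g\|_{H^S(\mathbb R^d)}\lesssim\|\tilde g\|_{H^S(U)}\lesssim|\tilde g|_{H^S(U)}+\|\tilde g\|_{L^2(U)}\lesssim\lambda^\nu+\sup_U|\tilde g|.$$
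Scaling back multiplies $H^S(\mathbb R^d)$ norms by $O(\lambda^{-\nu})$, which proves (c).

Let $W$ be spanned by the representers of the functionals $g\mapsto\int_U\tilde g\pi$, where $\pi$ is a polynomial of degree at most $\lceil S\rceil$. If $g\perp W$, then Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give
$$\sup_U|\tilde g|\lesssim\|\tilde g\|_{H^S(U)}\lesssim|\tilde g|_{H^S(U)}\lesssim\lambda^\nu.$$
Since $\operatorname{dist}(k(y,\cdot),W)=\sup\{g(y):g\perp W,\|g\|\le1\}$, this proves (d). ∎

### B.2 Proof of Lemma 4.4

Let $M_n=\mathrm{Id}+P_nGP_n/\alpha$. If $v_n=0$, then $M_{n+1}=M_n$. Otherwise, $\det M_{n+1}$ is the determinant of the compression of $M_n$ to $v_n^\perp$. By Cramer's rule,
$$\det M_{n+1}=\det M_n\cdot\langle v_n,M_n^{-1}v_n\rangle\le\det M_n.$$
For $n\in I$, we have $M_n\succeq\mathrm{Id}+(P_nb_n)(P_nb_n)^\top/\alpha$. Since $P_nv_n=v_n$, the Sherman–Morrison formula gives
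$$\langle v_n,M_n^{-1}v_n\rangle\le1-\frac{\langle v_n,b_n\rangle^2}{\alpha+\|P_nb_n\|^2}.$$
Take logarithms, use $\ln(1-y)\le-y$, and sum over the rounds. The result follows because $1\le\det M_n\le\det(\mathrm{Id}+G/\alpha)$ for all $n$. ∎

### B.3 Proof of Lemma 4.5

For each $l\ge0$, cover the ball by $O(2^{ld})$ balls of radius $\rho2^{-l}$. Let $W_l$ be the sum of the subspaces from Lemma B.1(d) over all balls at levels $0,\dots,l$. These spaces are nested, $\dim W_l\lesssim2^{ld}$, and
$$\operatorname{dist}(b_n,W_l)\le C_1(\rho2^{-l})^\nu.$$
Let $L\ge0$ be the first level at which the right-hand side is at most $u/2$. Then $L\lesssim\ln(2/u)$. If $L\ge1$, then also $2^{Ld}\lesssim\rho^du^{-d/\nu}$.

Let $b_n'$ be the projection of $b_n$ onto $W_L$. Let $Q_0$ project onto $W_0$, and let $Q_l$ project onto $W_l\ominus W_{l-1}$. We have $\|Q_lb_n\|\le D_l$, where $D_0=2$ and $D_l=u2^{(L-l+1)\nu}$ for $1\le l\le L$. Since $\sum_{i\ge1}1/(2i^2)<1$, Cauchy–Schwarz gives
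$$b_n'b_n'^\top\preceq G:=\sum_{l=0}^L2(L-l+1)^2D_l^2Q_l.$$

Set $\alpha=u^2/\gamma$ and $y_n=|\langle v_n,b_n\rangle|$. For $n\in I$, we have $\|b_n-b_n'\|\le u/2\le y_n/2$. Therefore $|\langle v_n,b_n'\rangle|\ge y_n/2$ and
$$\alpha+\|P_nb_n'\|^2\le y_n^2/\gamma+(y_n/\sqrt\gamma+y_n/2)^2\le13y_n^2/(4\gamma).$$
Lemma 4.4 now gives $\gamma|I|/13\le\ln\det(\mathrm{Id}+G/\alpha)$.

Level 0 contributes $O(\ln(2/u))$ to the log-determinant. For the other levels, put $i=L-l+1$ and use $\ln(1+y)\le y^t/t$. Their contribution is at most a constant times
$$2^{Ld}\sum_{i=1}^L2^{-id}\big(\gamma i^24^{i\nu}\big)^t\lesssim\gamma^t\rho^du^{-d/\nu},$$
where the series converges because $2\nu t<d$. Dividing by $\gamma$ completes the proof. ∎

## C General Kernels

### C.1 Proof of Theorem 5.1(a)

For $\varepsilon\in(0,1)$, choose a net of $O(\varepsilon^{-d/h})$ points such that every function in the unit ball changes by at most $\varepsilon/2$ between a point of $\mathcal X$ and the nearest net point. If $\sup_{\mathcal X}|v_n|>\varepsilon$, then $|v_n(y)|>\varepsilon/2$ at some net point $y$. By Bessel's inequality, $\sum_nv_n(y)^2\le1$. There are therefore $O(\varepsilon^{-2-d/h})$ such rounds.

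Consequently, for $\varepsilon=CT^{-1/(2+d/h)}$ with $C$ large enough, some round $1\le n<T$ has $\sup_{\mathcal X}|v_n|\le\varepsilon$. We may assume that $\varepsilon<e^{-2}$, since $r_T\le2B$ handles bounded $T$. In this round, (1) and (7) give $\kappa\le4\varepsilon$.

Set $a^2=\frac12\ln(1/\varepsilon)$. By (3) and $\Delta\le2B$,
$$q(z)\lesssim\sqrt\varepsilon+\Delta(z)/a\lesssim1/a\qquad\forall z\in\mathcal X.$$
Since $\sigma_n(x_1)=0$, (2) gives $\hat\sigma\le q(x_1)\lesssim1/a$. For $z\in\{x^\star,\hat x_T\}$, (2) and (4) then give
$$s(z)^2\lesssim\big(\sqrt\varepsilon+s(z)/a\big)/a.$$
Thus $s(z)\lesssim\varepsilon^{1/4}+a^{-2}\lesssim1/\ln T$, and (5) finishes the proof. ∎

### C.2 Proof of Theorem 5.1(b)

All bumps below are smooth, take values in $[0,1]$ and attain the value 1. Fix bumps $h_0,h_1,h_2$ with disjoint supports in $(0,3/4)$, such that $h_1=1$ on an interval $J$. Choose disjoint bumps $\psi_1,\dots,\psi_T$ in $J$ and $\psi_1',\dots,\psi_T'$ in $(3/4,1)$, all rescaled copies of one bump with width of order $1/T$.

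Set $\varepsilon=T^{-j}$ and $\sigma^2=1/(64j\ln T)$. For orthonormal vectors $e_0,\dots,e_{T+2}$, define a feature map $\Phi$ by
$$2\Phi=\tfrac12h_0e_0+h_1y_0+h_2y_\star+\varepsilon\sum_{i=1}^T(\psi_i+\psi_i')e_{i+2},$$
where $y_0=e_0+\sigma e_1$ and $y_\star=y_0+\sigma^2(e_2-e_0)$. Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then $k(x,x)\le1$, and the derivatives of $\Phi$ up to order $j$ are bounded independently of $T$.

Take $f=\langle e_0+2e_2,\Phi\rangle$, and choose $x_1$ with $h_0(x_1)=1$. The first query reveals the coordinate $e_0$. We show by induction that each of $x_2,\dots,x_T$ lies in a previously unvisited set $\{\psi_i'>0\}$.

While this holds, $\mu_n=\langle e_0,\Phi\rangle$. The convex hull of the values of $2\Phi$ is generated by
$$0,\quad e_0/2,\quad\varepsilon e_{i+2},\quad y_0,\quad y_0+\varepsilon e_{i+2},\quad y_\star.$$
If $v$ is the coefficient vector of $v_{n,x}$, then
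$$2\,\mathrm{KG}_n(x)=\mathbb E\Big[\max_y\{Z\langle v,y-y_0\rangle-(1-\langle e_0,y\rangle)\}\Big],$$
where $y$ ranges over this list. A query in an unvisited set $\{\psi_i'>0\}$ has $v=e_{i+2}$, so $2\,\mathrm{KG}_n(x)\ge\varepsilon/\sqrt{2\pi}$.

For any other query, $v$ is zero, or proportional to $\sigma e_1+\sigma^2e_2$, or proportional to $\sigma e_1+b\varepsilon e_{i+2}$ for some $i$ and $b\in[0,1]$. For large $T$, we therefore have the following bounds.

| $y$ | bound on $\lvert\langle v,y-y_0\rangle\rvert$ | $1-\langle e_0,y\rangle$ |
|---|---|---|
| $y_0,\ y_0+\varepsilon e_{i+2}$ | $\varepsilon^2/\sigma$ | $0$ |
| $y_\star$ | $\sigma^3$ | $\sigma^2$ |
| $0,\ e_0/2,\ \varepsilon e_{i+2}$ | $2\sigma$ | at least $1/2$ |

It follows that
$$2\,\mathrm{KG}_n(x)\le\frac{\varepsilon^2}\sigma+3\,\mathbb E\Big[\Big(|Z|-\frac1{4\sigma}\Big)_+\Big]\le\frac{\varepsilon^2}\sigma+3e^{-1/(32\sigma^2)}=\frac{\varepsilon^2}{\sigma}+3\varepsilon^2.$$
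This is $o(\varepsilon)$, so such a query violates (1) for large $T$. The induction is complete.

Every maximiser of $\mu_T$ has $h_1=1$, and $f=1/2$ at such points. Since $\max f=(1+\sigma^2)/2$, we get $r_T=\sigma^2/2$. ∎

## D Matérn Kernels

### D.1 Useful Lemmas

If $\nu<2$, set $p=\nu$. If $\nu\ge2$, fix $p\in(3/2,2)$, which we later choose close to 2.

**Lemma D.1.** *If $f$ has boundary gap $\zeta$, there are constants $n_0\ge1$ and $\rho_0,C_2>0$ such that, for $n\ge n_0$, the ball of radius $\rho_0$ around $\hat x_n$ lies in $\mathcal X$ and*
$$\Delta_n(z)\le C_2|z-\hat x_n|^p\qquad\forall z\in\mathcal X.\tag{8}$$
*If $\nu<1$, then (8) holds for all $n\ge1$ without a boundary gap.*

*Proof.* By Lemma B.1(a), functions of norm at most $B$ are uniformly Hölder continuous, and Thm. 5.1(a) applies. Hence $r_n\le\zeta/2$ for $n\ge n_0$. Then $f(\hat x_n)\ge\max_{\partial\mathcal X}f+\zeta/2$, and Hölder continuity gives $\rho_0$.

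If $|z-\hat x_n|\le\rho_0$, the reflected point $z'=2\hat x_n-z$ lies in $\mathcal X$. Thus $\Delta_n(z)\le\Delta_n(z)+\Delta_n(z')$. This is a second difference of $\mu_n$, which has norm at most $B$, so Lemma B.1(a) gives (8). For more distant $z$, use $\Delta_n\le2B$. If $\nu<1$, use the bound on first differences directly. ∎

For the next two lemmas, let $\nu\ge2$, take $A=1$ in Lemma 4.3, and put $\beta=\min\{\nu-p,1\}$. Fix a masked round $n\ge n_0$. Write $\sigma=\hat\sigma_n>0$, $u=u_n$ and $\delta=\sigma^{1/p}\le1$.

**Lemma D.2.** *For $z\in\mathcal X$, let $\omega=|z-\hat x|$ and $\bar\omega=\max\{\omega,\delta\}$. Then*
$$s(z)\gtrsim\sigma\omega\bar\omega^{\beta-1},\qquad q(z)\gtrsim\bar\omega^\beta s(z).$$

*Proof.* We may assume that $\omega>0$. Let $e=(z-\hat x)/\omega$. We first observe that
$$\sigma_n(y)\lesssim\lambda^p\qquad\text{whenever }\lambda\ge\delta\text{ and }|y-\hat x|\le\lambda.\tag{9}$$
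If $\lambda\le\rho_0$, then $y\in\mathcal X$, and (2), (6) and (8) give $\sigma_n(y)\le\frac32\sigma+C_2\lambda^p$. If $\lambda>\rho_0$, use $\sigma_n\le1$.

*First inequality.* This is immediate if $s(z)>\sigma/2$, because $\omega\bar\omega^{\beta-1}\lesssim1$. Otherwise, let $\varphi=v_{n,\hat x}$, so that $\varphi(z)\ge\sigma-s(z)\ge\sigma/2$. Let $\chi$ be a cutoff as in Lemma B.1(c) that equals 1 on the closed ball of radius $1/2$. For $\lambda\in[2\bar\omega,2\sqrt d]$, define
$$\psi(y)=\frac{(y-\hat x)\cdot e}{\lambda}\,\chi\Big(\frac{y-\hat x}\lambda\Big)\varphi(y).$$
This function vanishes at all previous queries, so it lies in $\mathcal H_n$. Since $|\varphi|\le\sigma_n$, Lemma B.1(c) and (9) give $\|\psi\|\lesssim\lambda^{p-\nu}$. Therefore
$$s(z)\ge\frac{\psi(z)-\psi(\hat x)}{\|\psi\|}\gtrsim\sigma\omega\lambda^{\nu-p-1}.$$
Choose $\lambda=2\bar\omega$ if $\nu-p\le1$, and $\lambda=2\sqrt d$ otherwise.

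*Second inequality.* Let $c\le\min\{1,\rho_0\}/2$ be a small constant. Suppose first that $\omega<c\delta$. Put $\lambda=c\delta$ and $x_\pm=(z+\hat x)/2\pm\lambda e$. These points lie in $\mathcal X$, within distance $\delta$ of $\hat x$.

Apply Lemma B.1(b) to $g_z/s(z)$ with the exponent $p+\beta$, which lies in $(1,3)$ and is at most $\nu$. Since $g_z(z)-g_z(\hat x)=s(z)^2$,
$$g_z(x_+)-g_z(x_-)\ge s(z)\Big(2\lambda\frac{s(z)}\omega-C\lambda^{p+\beta}\Big).$$
The first inequality gives $s(z)/\omega\gtrsim\delta^{p+\beta-1}$. As $p+\beta>1$, a sufficiently small choice of $c$ makes the right-hand side $\gtrsim s(z)\delta^{p+\beta}$. On the other hand, (9) gives $|g_z(x_\pm)|\le q(z)\sigma_n(x_\pm)\lesssim q(z)\delta^p$. Hence $q(z)\gtrsim\delta^\beta s(z)$.

If $\omega\ge c\delta$, the first inequality gives $s(z)\gtrsim\sigma\bar\omega^\beta$. By (2),
$$\frac{q(z)}{s(z)}\ge\frac{s(z)}{2\sigma+s(z)}\gtrsim\bar\omega^\beta.\qquad∎$$

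Define
$$\theta=\frac u\sigma,\qquad\theta_*=\delta^{2\beta}=\sigma^{2\beta/p},\qquad\gamma=\max\{\theta,\theta_*\},\qquad\rho=\begin{cases}\theta^{1/(2\beta)}&\text{if }\theta\ge\theta_*,\\ \delta\theta/\theta_*&\text{if }\theta<\theta_*.\end{cases}\tag{10}$$

**Lemma D.3.** *For all $z\in\mathcal X$: (a) if $q(z)\le2Ku$, then $|z-\hat x|\lesssim\rho$; (b) if $q(z)\ge u$, then $q(z)\gtrsim\sqrt\gamma\,s(z)$. In addition, (c) $u\gtrsim\sigma^6$.*

*Proof.* Lemma D.2 gives $q(z)\gtrsim\sigma\omega\bar\omega^{2\beta-1}$. We start with (c). Take $z$ at distance $\omega=c\sigma^4$ from $\hat x$, where $c\le\min\{1,\rho_0\}$. Since $\omega\le\delta$ and $\delta^{2\beta-1}\ge\delta\ge\sigma$, (6) and (8) give
$$\sigma^2\omega\lesssim q(z)\le Ku+C_2\omega^{3/2}=Ku+C_2\sqrt c\,\sigma^2\omega.$$
For sufficiently small $c$, the last term can be absorbed into the left-hand side. This proves (c).

The map $\omega\mapsto\omega\bar\omega^{2\beta-1}$ is increasing, and its inverse at $\theta$ is $\rho$. Multiplying $\theta$ by a constant changes this inverse by at most a constant factor. This proves (a).

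If $q(z)\ge u$, then $\sigma\le q(z)/\theta$, so (2) gives $s(z)^2\le3q(z)^2/\theta$. Lemma D.2 also gives $q(z)\gtrsim\sqrt{\theta_*}\,s(z)$. Together these prove (b). ∎

### D.2 Proof of Theorem 5.2

Write $r=r_T\le2B$, and assume that $r>0$. We show that the number of rounds $n_0\le n<T$ is $O(r^{-1/\tau})$. Since $n_0$ is a constant, this gives $T\lesssim r^{-1/\tau}$, which is the claim. By (5) and (6), each of these rounds satisfies
$$\hat\sigma_n+u_n\gtrsim r.\tag{11}$$
Let $b_n=k(z_n,\cdot)-k(\hat x_n,\cdot)$, so that $|\langle v_n,b_n\rangle|=u_n$ and $\|P_nb_n\|=s_n(z_n)$.

**Unmasked rounds.** Here $u_n\gtrsim r$ by (11), and $s_n(z_n)\le3Ku_n$. Apply Lemma 4.5 with $\rho=\sqrt d$, a constant $\gamma$, and $u$ a small multiple of $r$. There are $O(r^{-d/\nu})$ unmasked rounds, and $d/\nu\le1/\tau$.

**Masked rounds when $\nu<2$.** Suppose that round $n$ is masked. Let $y$ be the point among $x_1,\dots,x_n$ that is nearest to $\hat x_n$, and let $\lambda=|y-\hat x_n|$. We have $\lambda>0$ because $\hat\sigma_n>0$.

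A bump of radius $\lambda$ around $\hat x_n$ lies in $\mathcal H_n$, so Lemma B.1(c) gives $\hat\sigma_n\ge c_1\lambda^\nu$. On the other hand, (2), (6) and (8) give
$$\hat\sigma_n\le q_n(y)<\hat\sigma_n/2+C_2\lambda^\nu/A.$$
Neither $c_1$ nor $C_2$ depends on $A$. With $A=\max\{1,2C_2/c_1\}$, the two bounds contradict each other. There are thus no masked rounds with $n\ge n_0$, which proves the theorem for $\nu<2$. Only (8) was used, so no gap is needed when $\nu<1$.

**Masked rounds when $\nu\ge2$.** Group the masked rounds by the dyadic numbers $\sigma,\theta\le1$ for which
$$\hat\sigma_n\in(\sigma/2,\sigma],\qquad u_n/\hat\sigma_n\in(\theta/2,\theta].$$
By (11), $\sigma\gtrsim r$. By Lemma D.3(c), only $O(\ln(2/\sigma))$ values of $\theta$ occur for each $\sigma$. Define $\theta_*,\gamma,\rho$ from these dyadic values as in (10). They agree up to constant factors with the values for each round in the group.

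We split a group into consecutive blocks. A block that starts at round $n$ continues until the first round $m>n$ in the group with $q_n(\hat x_m)>2Ku_n$. That round starts the next block. For such a pair $n,m$, (6) and Lemma D.3(b) give
$$\Delta_n(\hat x_m)\ge q_n(\hat x_m)/2\gtrsim\sqrt\gamma\,s_n(\hat x_m)>0.$$
By (4), $\|\mu_m-\mu_n\|^2\gtrsim\gamma$. The increments $\mu_m-\mu_n=(P_n-P_m)f$ between successive block starts are projections of $f$ onto mutually orthogonal subspaces. Their squared norms sum to at most $B^2$, so the group has $O(1/\gamma)$ blocks.

Now let $m$ be any round in the block that starts at $n$. Lemma D.3(a), applied in rounds $n$ and $m$, gives $|\hat x_m-\hat x_n|\lesssim\rho$ and $|z_m-\hat x_m|\lesssim\rho$. By (6) and Lemma D.3(b), $u_m\gtrsim\sqrt\gamma\,s_m(z_m)$. We also have $u_m\ge\theta\sigma/4\gtrsim\sigma^6$. Lemma 4.5 therefore applies to each block, and the size of the group satisfies
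$$N(\sigma,\theta)\lesssim\gamma^{-2}\ln(2/\sigma)+\gamma^{t-2}\rho^d(\theta\sigma)^{-d/\nu}.\tag{12}$$

**Summing over the groups.** For fixed $\sigma$, the first terms in (12) sum to $O(\theta_*^{-2}\ln^2(2/\sigma))$. Define
$$E=t-2+\frac d{2\beta}-\frac d\nu.$$
The second term in (12) equals $\theta^E\sigma^{-d/\nu}$ when $\theta\ge\theta_*$. When $\theta<\theta_*$, it equals $\theta_*^E(\theta/\theta_*)^{d-d/\nu}\sigma^{-d/\nu}$, and these terms sum to $O(\theta_*^E\sigma^{-d/\nu})$.

Choose $p$ close enough to 2 that $\nu\ge3\beta$. This is automatic if $\nu\ge3$, and otherwise it holds for $p\ge2\nu/3$. Fix a small $\eta\in(0,d/(2\nu))$. There are two cases.

- If $d>2\nu$, take $t=1$. Then $E=\frac d{2\nu}(\frac\nu\beta-2)-1>0$, so the second terms sum to $O(\sigma^{-d/\nu})$.
- If $d\le2\nu$, take $t=d/(2\nu)-\eta$. Since $\nu-\beta\ge p$,
$$E=\frac{d(\nu-\beta)}{2\nu\beta}-2-\eta\ \ge\ E':=\frac{pd}{2\nu\beta}-2-\eta.$$
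If $E'>0$, the second terms again sum to $O(\sigma^{-d/\nu})$. If $E'\le0$, each is at most $\theta_*^{E'}\sigma^{-d/\nu}=\theta_*^{-2-\eta}$.

In all cases,
$$\sum_\theta N(\sigma,\theta)\lesssim\sigma^{-d/\nu}+\sigma^{-(2+\eta)2\beta/p}\ln^2(2/\sigma).$$
As $p\to2$ and $\eta\to0$, the exponent $(2+\eta)2\beta/p$ tends to $2\beta_0$, which is less than $1/\tau$. We fix $p$ and $\eta$ so that it is strictly less than $1/\tau$. The right-hand side is then $O(\sigma^{-1/\tau})$. Summing over dyadic $\sigma\gtrsim r$ gives $O(r^{-1/\tau})$ masked rounds. ∎

## E Proof of Theorem 5.3

Let $r=r_T>0$. For each round $1\le n<T$, we find a vector $b_n$ such that
$$|\langle v_n,b_n\rangle|\ge c\max\{r,\|P_nb_n\|\},\tag{13}$$
where $c>0$ depends only on $B$.

If the safeguard is used, then $\kappa_n\le2\hat\sigma_n$, so (5) gives $r\lesssim\hat\sigma_n$. Take $b_n=k(\hat x_n,\cdot)$, for which $\langle v_n,b_n\rangle=\|P_nb_n\|=\hat\sigma_n$.

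Otherwise, (1) holds and $\hat\sigma_n<\kappa_n$. Lemma 4.3 with $A=1$ gives $\hat\sigma_n\le Ku_n$. Hence $r\lesssim u_n$ by (5), and $s_n(z_n)\le\hat\sigma_n+q_n(z_n)\le2Ku_n$. Take $b_n=k(z_n,\cdot)-k(\hat x_n,\cdot)$. This proves (13).

For a Matérn kernel, Lemma 4.5 now gives $T-1\lesssim r^{-d/\nu}$.

For a general kernel, let $G=2\sum_yk(y,\cdot)k(y,\cdot)^\top$, where the sum is over the at most $2T$ points that appear in the vectors $b_n$. Then $b_nb_n^\top\preceq G$. By (13)  and Lemma 4.4 with $\alpha=r^2$,
$$\frac{c^2(T-1)}2\le\ln\det(\mathrm{Id}+G/r^2)\le2\,\Gamma_{2T}(r^2/2).\qquad∎$$
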